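\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\T{{\scriptscriptstyle\mathsf{T}}}
\newcommand\calX{\mathcal{X}}
\newcommand\calJ{\mathcal{J}}
\DeclareMathOperator\Ent{Ent}

\title{Attention-based computation of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  One attention head can find the largest of $n$ integers from $\{1,\dotsc,M\}$.
  We ask how many heads a layer needs to find the $k$-th largest.
  In the first of two regimes, the output of the layer has limited precision, and the post-processing is arbitrary.
  For $n=M$ and an output of $M^c$ bits, with any fixed $0<c<1$, we prove that the answer is $\Theta(k\log M)$ for all $k$ from $2$ up to a small power of $M$.
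  In particular, no constant number of heads finds the second largest entry.
  The proofs connect attention heads to group testing and to write-once memories.
  In the second regime, precision is unlimited, and the post-processing is a classifier of degree $D$.
  For fixed $k$, we prove that fewer than $k/D$ heads require dimension polynomial in $\min\{M,n\}$, whereas $1+\binom{\lceil k/D\rceil}{2}$ heads succeed in constant dimension.
\end{abstract}

\section{Introduction}

A softmax attention head~\citep{vaswani} is well suited to finding a maximum: if larger tokens get much larger weights, the head returns the value vector of the largest token present.
\citet{hsuxu} proved that one head, followed by linear classifiers, becomes exponentially more expensive if it must also supply the minimum.
A second head removes the difficulty.
This suggests a simple accounting, also supported by the results of \citet{yu}, in which each retrieved element costs one head.

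We ask about the elements between the two extremes.
\emph{How many heads does one layer need to find the $k$-th largest of $n$ integers from $[M]:=\{1,\dotsc,M\}$?}
The accounting above suggests $k$.
But the heads of a layer work in parallel, and none of them can be told to skip the token that another has found.

One real number can encode the whole list, so either the precision or the post-processing must be restricted.
We treat both options.

In the first regime, the $d$ output coordinates of an $H$-head layer are reliable only to $p$ bits, and any post-processing is allowed.
The maximum needs $H=d=1$ and $p=O(\log M)$.
For $k\geq2$ and $n=M$, \Cref{thm:lb,thm:ub} show that the number of output bits needed is
\begin{equation*}
  d\times p \;\approx\; M\cdot 2^{-\Theta(H/k)} ,
\end{equation*}
up to factors polynomial in $k$ and $\log M$, as long as this number is at least a fixed power of $M$.
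So a constant number of heads saves only logarithmic factors over writing down the histogram of the list.
A polynomial saving takes $\Theta(k\log M)$ heads.

In the second regime, all arithmetic is exact, and the layer is followed by a polynomial classifier of degree $D$.
For fixed $k$, \Cref{thm:exact_lb} shows that the dimension must be polynomial in $\min\{M,n\}$ unless $D\times H\geq k$.
This resembles the condition that \citet{hsuxu} found for XOR, but it has a different cause: deciding whether the $k$-th largest entry exceeds a given number has threshold degree one.
\Cref{thm:exact_ub} gives constant dimension with $1+\binom{\lceil k/D\rceil}{2}$ heads.
These two bounds on the number of heads agree when $k\leq2D$, and are at most quadratically apart in general.

\subsection{Related works}

The closest earlier result is due to \citet{infoflow}.
They consider a \emph{single} head whose score is a non-decreasing function of the token, and prove that recovering the $k$-th largest token, for $k\geq2$, requires a very large feed-forward network.
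The multi-head lower bounds of \citet{yu} concern tasks built from several maxima, and apply when there are fewer heads than maxima.
Both works use a pigeonhole argument to find inputs with nearby outputs, and \Cref{lem:collision} is a version of that argument.
\citet{hsuxu} give a related one-head bound for Lipschitz predictors.
\Cref{thm:lb} allows any number of heads and arbitrary scores.
It remains strong well beyond $k$ heads, and \Cref{thm:ub} shows where the hardness ends.

Lower bounds that hold at every dimension and precision are known for parity and other Boolean functions~\citep{hsu,hsuxu,rajaraman}; in particular, \citet{rajaraman} obtain an exact hierarchy in the number of heads.
Such bounds cannot apply to order statistics, which one head of dimension $M$ computes with a linear classifier.
\Cref{thm:exact_lb} borrows their step of clearing softmax denominators, but derives a bound on the dimension.
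Unlike the dimension bound of \citet{hsuxu} for the minimum and maximum, it covers several heads and non-linear classifiers, and has no precision assumption.
\citet{doornmalen} separate one head from two for a different task, with a fixed ReLU network as post-processing.
Outside of attention, the lower bound of \citet{agarwal} on the dimension of calibrated linear properties is a distributional relative of the case $D=H=1$.

Communication complexity bounds the product $Hdp$ for several tasks~\citep{sanford,peng}.
For our task, this method cannot go beyond $Hdp\gtrsim k\log M$, because a player can simply send their $k$ largest entries.
We obtain $H\gtrsim k\log M$ even when $dp=M^{0.99}$.

\subsection{Proof techniques}

The lower bound at limited precision assigns to each token the set of heads in which it outweighs (roughly) all smaller tokens.
In every other head, the token can be hidden among smaller ones.
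In the heads of its own set, it can be hidden by larger tokens whose sets cover that set.
So $k-1$ tokens cannot cover the sets of many smaller tokens that lie close together.
This is a group testing condition, but only a one-sided one, and the usual counting bound does not apply directly.
We instead insert tokens from largest to smallest and view the union of their sets as a write-once memory~\citep{rivest} with $H$ cells.
Each insertion stores $\Omega(\log M)$ bits, although neither the writer nor the reader knows the previous contents.
By an inequality of \citet{wolf}, such a memory stores only $O(H)$ bits over its lifetime.

The matching construction searches a tree of intervals, as quantile sketches do~\citep{cormode}.
Its heads are the tests of a list-disjunct family~\citep{dyachkov,indyk}.
At each level, the larger entries hide fewer than $k$ children of the current interval.
We treat these children as erasures, and recover them from checksums stored one level higher.

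The lower bound at unlimited precision is a volume argument, as is that of \citet{hsuxu}.
There, volume growth is limited by a lattice and a norm bound on the value vectors.
Here it is limited by degree: a function of degree less than $k$ is controlled by its values on inputs whose $k$-th largest entry is $1$.
On the other hand, symmetrization and Markov's inequality, used as by \citet{nisan}, force the volume to grow whenever the $k$-th largest entry is allowed to increase by one.
The corresponding construction reads order statistics from ratios of elementary symmetric polynomials, the idea behind Graeffe's root-finding method.
These polynomials are obtained from finite differences of nearly uniform heads.

\section{Preliminaries}

\paragraph{Order statistics.}
Elements of $[M]$ are called \emph{tokens}, and we assume $M\geq2$ throughout.
The entries of an input $x\in[M]^n$ in sorted order, with repetitions, are $x_{(1)}\geq\dotsb\geq x_{(n)}$.

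\paragraph{Attention.}
We use the model of \citet{hsuxu}.
Head $h$ gives each token $\omega$ a weight $\alpha_h(\omega)>0$ (the exponential of its attention score) and a value vector $v_h(\omega)\in\R^d$.
An \emph{$H$-head layer of dimension $d$} computes
\begin{equation*}
  \Phi(x):=\sum_{h=1}^H\frac{A_h(x)}{Z_h(x)},
  \qquad
  A_h(x):=\sum_{j=1}^n\alpha_h(x_j)v_h(x_j),
  \qquad
  Z_h(x):=\sum_{j=1}^n\alpha_h(x_j).
\end{equation*}

\paragraph{Limited precision.}
A layer \emph{resolves $x_{(k)}$ at precision $p\geq1$} if all value vectors lie in $[-1,1]^d$, and
\begin{equation*}
  \|\Phi(x)-\Phi(x')\|_\infty\geq2^{-p}
  \qquad\text{whenever } x_{(k)}\neq x'_{(k)} .
\end{equation*}
The displayed condition holds exactly when some function recovers $x_{(k)}$ from every vector at distance less than $2^{-p-1}$ from $\Phi(x)$.
It holds, for instance, if a $(2^p/3)$-Lipschitz function of $\Phi(x)$ approximates $x_{(k)}$ to within $1/3$.
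Note that $p$ measures the precision of the output, whereas \citet{hsuxu} place the value vectors on a lattice.

\paragraph{Polynomial classifiers.}
A \emph{degree-$D$ classifier} consists of $d$-variate polynomials $f_1,\dotsc,f_M$ of degree at most $D$.
It \emph{computes $x_{(k)}$ from $\Phi$} if, for every input, $y=x_{(k)}$ is the unique maximizer of $f_y(\Phi(x))$.
For $D=1$ this is a linear classifier with bias terms.
To construct a classifier, it suffices to choose the differences $f_{y+1}-f_y$ to be positive when $x_{(k)}>y$ and negative otherwise.

\section{Main results}

\subsection{Limited precision and arbitrary post-processing}

One head with $\alpha(\omega)=(4nM)^\omega$ and $v(\omega)=\omega/M$ resolves the maximum at precision $\log_2(2M)$.
The next ranks behave very differently.

\begin{theorem}
  \label{thm:lb}
  There is an absolute constant $C$ such that the following holds for all $2\leq k\leq n$.
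  If an $H$-head layer of dimension $d$ resolves $x_{(k)}$ at precision $p$, then
  \begin{equation*}
    C\,Hd\,\bigl(p+\log_2(Hd)\bigr)
    \;\geq\;
    \min\left\{n-k,\ \frac Mk\exp\left(-\frac{\pi^2H}{3(k-1)}\right)\right\}.
  \end{equation*}
\end{theorem}

\begin{theorem}
  \label{thm:ub}
  Let $2\leq k\leq n$.
  There are layers that resolve $x_{(k)}$ with each of the following sets of parameters.
  \begin{enumerate}
    \item[(a)] For any $\epsilon\in(0,1)$ and $2\leq\Gamma\leq M^{1-\epsilon}$, with $C_\epsilon$ depending only on $\epsilon$:
      \begin{equation*}
        H\leq C_\epsilon\,k\log\Gamma,\qquad d\leq k^{C_\epsilon}M/\Gamma,\qquad p\leq C_\epsilon\log(nM).
      \end{equation*}
    \item[(b)] $H=O(k^2\log^2M)$, $d=O(k^2\log^3M)$, and $p=O(\log(nM))$.
    \item[(c)] If $k=2$: $H=d=2\lceil\log_2M\rceil$ and $p=O(\log(nM))$.
  \end{enumerate}
\end{theorem}

\begin{corollary}
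  \label{cor:tight}
  For every $c\in(0,1)$ there is $\delta>0$ such that the following holds for all large $M$.
  If $2\leq k\leq M^\delta$ and $M\leq n\leq2^{M^\delta}$, then the least number of heads that resolve $x_{(k)}$ with $dp\leq M^c$ is $\Theta(k\log M)$, where the implied constants depend only on $c$.
\end{corollary}

\begin{proof}
  For the upper bound, use \Cref{thm:ub}(a) with $\epsilon=c/2$ and $\Gamma=M^{1-c/2}$, and take $\delta$ small.
  For the lower bound, we may assume $H\leq k\ln M$ and $c+2\delta<1$.
  The left side in \Cref{thm:lb} is then at most $M^{c+\delta+o(1)}<n-k$.
  Hence $\pi^2H/(3(k-1))\geq(1-c-2\delta-o(1))\ln M$.
\end{proof}

For $k=2$ and $n=M$, part (c) shows that the answer remains $\Theta(\log M)$ down to an output of $O(\log^2M)$ bits.
\Cref{thm:lb,thm:ub} are proved in \Cref{sec:lb,sec:ub}.

\subsection{Unlimited precision and polynomial post-processing}

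\begin{theorem}
  \label{thm:exact_lb}
  Let $2\leq k\leq(n+1)/2$.
  Suppose a degree-$D$ classifier computes $x_{(k)}$ from an $H$-head layer of dimension $d$, and $T:=D\times H<k$.
  Then
  \begin{equation*}
    \binom{d+D}{D}\;\geq\;\min\left\{\frac{M-1}{2T\ln(2n+1)},\ \left(\frac{n}{44T^3}\right)^2\right\}.
  \end{equation*}
\end{theorem}

Ranks beyond the median are covered by reversing the order of the tokens.

\begin{theorem}
  \label{thm:exact_ub}
  Let $1\leq k\leq n$, $D\geq1$, and $H:=1+\binom{\lceil k/D\rceil}{2}$.
  There is an $H$-head layer of dimension $kH$ from which each of $x_{(1)},\dotsc,x_{(k)}$ is computed by a degree-$D$ classifier.
  If $D=1$ and only $x_{(k)}$ is wanted, then dimension $2$ suffices.
\end{theorem}

Consider linear classifiers and a fixed $k\geq2$.
One head achieves $d=O(\min\{M,n^2\log^3M\})$; see \Cref{sec:one_head}.
So for every $H<k$, the optimal dimension is $\min\{M,n^2\}$ up to factors polylogarithmic in $nM$.
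With $1+\binom k2$ heads, dimension two is enough.
\Cref{thm:lb} shows that this last construction, and any other with constant $H$ and $d$, must use precision $\Omega(\min\{M,n\})$.
\Cref{thm:exact_lb,thm:exact_ub} are proved in \Cref{sec:exact}.

\section{Proof of \Cref{thm:lb}}
\label{sec:lb}

Fix a layer that resolves $x_{(k)}$ at precision $p$.
Put $b:=p+\log_2(Hd)\geq1$ and $g:=\lceil64Hdb\rceil$.
Then $\log_2g\leq7+2b$, so $\log_2(2^{p+5}Hg)\leq12+3b\leq15b$, and therefore
\begin{equation}
  \label{eq:g}
  2^g>(2^{p+5}Hg)^{3Hd}.
\end{equation}
If $n-k<g+H$, the theorem holds.
We assume from now on that $n\geq g+H+k$.

\subsection{Hiding a set of tokens}

\begin{lemma}
  \label{lem:collision}
  Let $G\subseteq\{2,\dotsc,M\}$ have $g$ elements.
  Let $z$ be a list of at most $n-g$ tokens, of which exactly $k-1$ are larger than $\max G$ and the rest are smaller than $\min G$.
  Then some head $h$ has $\max_{\omega\in G}\alpha_h(\omega)>\max_j\alpha_h(z_j)$.
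\end{lemma}

\begin{proof}
  Suppose not.
  Rescale the weights of each head so that $\max_{\omega\in G}\alpha_h(\omega)=1$; this does not change $\Phi$.
  Every input that contains $z$ now has $Z_h\geq1$ for all $h$.
  For $U\subseteq G$, let
  \begin{equation*}
    \sigma(U):=\Bigl(\sum_{\omega\in U}\alpha_h(\omega),\ \sum_{\omega\in U}\alpha_h(\omega)v_h(\omega)\Bigr)_{h\in[H]}\in[-g,g]^{H(d+1)}.
  \end{equation*}
  Cover $[-g,g]$ by at most $2^{p+4}Hg$ intervals of length $\delta:=2^{-p}/(4H)$.
  Classify the sets $U$ by their size and by the interval containing each coordinate of $\sigma(U)$.
  Since $1+H(d+1)\leq3Hd$, inequality~\eqref{eq:g} gives distinct $U,U'$ with $|U|=|U'|$ and $\|\sigma(U)-\sigma(U')\|_\infty\leq\delta$.
  Removing $U\cap U'$ from both sets preserves these properties, so we may assume that they are disjoint and non-empty.

  Let $x$ consist of $z$, the tokens of $U$, and enough copies of $1$ to reach length $n$.
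  Define $x'$ in the same way from $U'$.
  Then $x_{(k)}=\max U\neq\max U'=x'_{(k)}$.
  Write $A,Z$ and $A',Z'$ for the numerator and denominator of a head on these two inputs.
  Since $\|A'\|_\infty\leq Z'$ and $Z\geq1$,
  \begin{equation*}
    \left\|\frac AZ-\frac{A'}{Z'}\right\|_\infty
    \leq\frac{\|A-A'\|_\infty}{Z}+\frac{\|A'\|_\infty}{Z'}\cdot\frac{|Z-Z'|}{Z}\leq2\delta .
  \end{equation*}
  So $\|\Phi(x)-\Phi(x')\|_\infty\leq2H\delta<2^{-p}$, a contradiction.
\end{proof}

\subsection{Record sets}

Let $r:=k-1$ and $N:=\lfloor\sqrt{(M-1)/(rg)}\rfloor$.
If $N=0$, then $g>(M-1)/r$ and the theorem holds, so assume $N\geq1$.
Divide the tokens $2,\dotsc,1+rN^2g$ into $rN$ \emph{blocks}, each consisting of $Ng$ consecutive tokens.
For a token $\omega$ in a block $B$, define its \emph{record set}
\begin{equation*}
  S(\omega):=\{h\in[H] : \alpha_h(\omega)>\alpha_h(\omega')\text{ for all }\omega'<\min B\}.
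\end{equation*}

\begin{lemma}
  \label{lem:cover}
  Let $t_1,\dotsc,t_i$ be distinct tokens from the blocks, where $1\leq i\leq r$, and let $Y:=S(t_1)\cup\dotsb\cup S(t_i)$.
  If a block $B$ lies below all of these tokens, then fewer than $g$ tokens $\omega\in B$ have $S(\omega)\subseteq Y$.
\end{lemma}

\begin{proof}
  Suppose $G\subseteq B$ consists of $g$ such tokens.
  For each head $h$, let $w_h$ maximize $\alpha_h$ over the tokens below $B$.
  Let $z$ consist of $t_1,\dotsc,t_i$, another $r-i$ copies of $t_1$, and the elements of $\{w_1,\dotsc,w_H\}$.
  Its length is at most $r+H\leq n-g$.
  If $h\in Y$, then some $t_j$ outweighs in head $h$ every token below its own block, including all of $G$.
  If $h\notin Y$, then $h\notin S(\omega)$ for every $\omega\in G$, which means $\alpha_h(w_h)\geq\alpha_h(\omega)$.
  This contradicts \Cref{lem:collision}.
\end{proof}

\subsection{The capacity of a write-once memory}

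The next lemma is an entropy form of the bound of \citet{wolf} for a write-once memory whose previous state is unknown to both writer and reader.
We include a proof.
Entropy $\Ent$ and mutual information $I$ use natural logarithms.

\begin{lemma}
  \label{lem:wom}
  Let $X_1,\dotsc,X_r$ be independent random subsets of $[H]$, and let $Y_i:=X_1\cup\dotsb\cup X_i$.
  Then $\sum_{i=1}^rI(X_i;Y_i)\leq\pi^2H/6$.
\end{lemma}

\begin{proof}
  Identify sets with their indicator vectors, and let $Y_0:=\emptyset$.
  Put
  \begin{equation*}
    a_{i,h}:=\Pr(h\in X_i),\qquad \eta_{i,h}:=\Ent(Y_{i,h}\mid Y_{i,1},\dotsc,Y_{i,h-1}),
  \end{equation*}
  so that $\Ent(Y_i)=\sum_h\eta_{i,h}$.
  Conditioning on $X_i=X$ does not change the distribution of $Y_{i-1}$, and makes $Y_i$ equivalent to the restriction of $Y_{i-1}$ to $[H]\setminus X$.
  This restriction has entropy at least $\sum_{h\notin X}\eta_{i-1,h}$, by the chain rule and because conditioning does not increase entropy.
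  Hence
  \begin{equation*}
    I(X_i;Y_i)\leq\sum_{h=1}^H\bigl(\eta_{i,h}-(1-a_{i,h})\eta_{i-1,h}\bigr).
  \end{equation*}

  Fix $h$ and drop it from the notation.
  With $a_{r+1}:=1$, its total contribution over $i\in[r]$ is $\sum_{i=1}^{r+1}a_i\eta_{i-1}$.
  Let $q_i:=\prod_{j\leq i}(1-a_j)$, which decreases from $q_0=1$ to $q_{r+1}=0$.
  For $i\leq r$ we have $q_i=\Pr(h\notin Y_i)$, so $\eta_i\leq\beta(q_i)$, where $\beta(q):=-q\ln q-(1-q)\ln(1-q)$.
  By concavity, $\beta(q)/q$ is non-increasing.
  Terms with $q_{i-1}=0$ vanish, and omitting them gives
  \begin{equation*}
    \sum_ia_i\eta_{i-1}
    \leq\sum_i(q_{i-1}-q_i)\frac{\beta(q_{i-1})}{q_{i-1}}
    \leq\int_0^1\frac{\beta(q)}{q}\,dq=\frac{\pi^2}{6}.
    \qedhere
  \end{equation*}
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of \Cref{thm:lb}]
  Group the blocks into $r$ \emph{segments} of $N$ consecutive blocks, numbered from the highest to the lowest.
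  Draw $W_i$ uniformly from the $N^2g$ tokens of segment $i$, independently for each $i$.
  Let $X_i:=S(W_i)$ and $Y_i:=X_1\cup\dotsb\cup X_i$.

  We claim that each value $Y$ of $Y_i$ is consistent with at most $2Ng$ values of $W_i$.
  Among the outcomes $(t_1,\dotsc,t_i)$ of $(W_1,\dotsc,W_i)$ that give $Y_i=Y$, choose one with $t_i$ largest.
  Every consistent value $\omega$ of $W_i$ has $\omega\leq t_i$ and $S(\omega)\subseteq Y$.
  At most $Ng$ such values lie in the block of $t_i$.
  By \Cref{lem:cover}, fewer than $g$ lie in each lower block of the segment.
  This proves the claim.

  Since $Y_i$ depends on $W_i$ only through $X_i$,
  \begin{equation*}
    I(X_i;Y_i)=I(W_i;Y_i)\geq\ln(N^2g)-\ln(2Ng)=\ln(N/2).
  \end{equation*}
  \Cref{lem:wom} now gives $N\leq2\exp(\pi^2H/(6r))$.
  Therefore
  \begin{equation*}
    \frac{M-1}{rg}\leq(N+1)^2\leq9\exp\left(\frac{\pi^2H}{3r}\right),
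  \end{equation*}
  and the theorem follows from $g\leq65Hdb$.
\end{proof}

\section{Proof of \Cref{thm:ub}}
\label{sec:ub}

\subsection{Hard heads}

A \emph{hard head} gives each token an integer \emph{priority} and a value vector.
It outputs the average of the value vectors over the entries of highest priority in the input.

\begin{lemma}
  \label{lem:hard}
  Suppose the outputs of $H$ hard heads determine $x_{(k)}$, their dimensions sum to $d$, and their value vectors have entries in $\{0,1,\dotsc,U\}$.
  Then an $H$-head layer of dimension $d$ resolves $x_{(k)}$ at precision $\log_2(2n^2U)$.
\end{lemma}

\begin{proof}
  Let the heads use disjoint coordinates.
  Each coordinate of the hard output is a fraction with denominator at most $n$.
  So inputs with different answers have hard outputs at distance at least $1/n^2$.
  Now give a token of priority $\kappa$ the weight $(4n^3U)^\kappa$.
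  The entries below the highest priority receive at most a $1/(4n^2U)$ fraction of the total weight, so each coordinate moves by at most $1/(4n^2)$.
  Finally, divide all value vectors by $U$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:ub}(c)]
  Relabel the tokens as $0,\dotsc,M-1$, written with $L:=\lceil\log_2M\rceil$ binary digits, where digit $i$ has place value $2^{i-1}$.
  We use two hard heads for each $i\in[L]$.

  The first has priority $\lfloor\omega/2^i\rfloor$, and its value is digit $i$ of $\omega$.
  Among the entries that agree with the maximum on all higher digits, it reports the fraction $q_i$ whose digit $i$ is one.
  So digit $i$ of the maximum is one exactly when $q_i>0$, and the maximum occurs $n\prod_{i:q_i>0}q_i$ times.

  The second has priority and value $\omega+1$ if digit $i$ of $\omega$ is zero, and priority and value $0$ otherwise.
  It identifies the largest entry whose digit $i$ is zero, if there is one.

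  If the maximum is repeated, then $x_{(2)}=x_{(1)}$.
  Otherwise, some digit is one in $x_{(1)}$ and zero in $x_{(2)}$.
  Then $x_{(2)}$ is the largest entry other than $x_{(1)}$ that the heads of the second kind identify.
  Apply \Cref{lem:hard}.
\end{proof}

\subsection{List-disjunct families}

We need the following standard probabilistic construction~\citep{dyachkov,indyk}.

\begin{lemma}
  \label{lem:disjunct}
  Let $N,k\geq2$, $1\leq\ell\leq k$, and $t:=\lceil17k^2\ln(N)/\ell\rceil$.
  There are sets $S_1,\dotsc,S_N\subseteq[t]$ such that, for every $I\subseteq[N]$ with $|I|\leq k-1$, fewer than $\ell$ indices $c\notin I$ have $S_c\subseteq\bigcup_{i\in I}S_i$.
\end{lemma}

\begin{proof}
  Put each $\tau\in[t]$ in each set independently with probability $1/k$.
  Fix disjoint $I,J$ with $|I|\leq k-1$ and $|J|=\ell$.
  A given $\tau$ lies in some set indexed by $J$, and in none indexed by $I$, with probability at least
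  \begin{equation*}
    (1-1/k)^{k-1}\bigl(1-(1-1/k)^\ell\bigr)\geq\frac{\ell}{2ek}.
  \end{equation*}
  So no such $\tau$ exists with probability at most $\exp(-t\ell/(2ek))<N^{-3k}$.
  There are at most $N^{3k}$ pairs $(I,J)$.
\end{proof}

\subsection{Searching a tree with erasures}

\begin{lemma}
  \label{lem:tree}
  Let $M=ms^L$ for integers $s\geq2$ and $m,L\geq1$, and let $1\leq\ell\leq k$.
  There is a layer that resolves $x_{(k)}$ with
  \begin{equation*}
    H=1+L\lceil17k^2L\ln(s)/\ell\rceil,\qquad d\leq2Hs(m+Ls)\ell^L,\qquad p=\log_2(2n^2M^2).
  \end{equation*}
\end{lemma}

\begin{proof}
  For $0\leq i\leq L$, divide $[M]$ into \emph{level-$i$ intervals} of length $ms^i$, indexed $1,2,\dotsc$ in increasing order.
  For $i\geq1$, each has $s$ children at level $i-1$.
  Let $c_i(\omega)\in[s]$ say which child of its level-$i$ interval contains $\omega$.
  Take the sets from \Cref{lem:disjunct} with $N:=s^L$.
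  For an interval $C$, write $S_C$ for the set with the same index as $C$.

  \emph{Sketches.}
  Choose a prime $q$ with $s<q\leq2s$.
  For $c\in[s]$, let $\rho_c\in\{0,\dotsc,q-1\}^\ell$ be the reduction of $(1,c,\dotsc,c^{\ell-1})$ modulo $q$.
  Any $\ell$ or fewer of these vectors are linearly independent over $\R$, because the corresponding Vandermonde determinant is non-zero modulo $q$.
  Write $\mathbf e_c$ for the $c$-th coordinate vector in $\R^s$.
  Let $\phi_0(\omega)\in\{0,1\}^m$ be the one-hot encoding of the position of $\omega$ in its level-$0$ interval, and define
  \begin{equation*}
    \phi_i(\omega):=\bigl(\mathbf e_{c_i(\omega)},\ \rho_{c_i(\omega)}\otimes\phi_{i-1}(\omega)\bigr).
  \end{equation*}
  By induction, $\phi_i$ has dimension at most $(m+is)\ell^i$, and its entries are integers between $0$ and $(2s)^i\leq M^2$.
  The \emph{sketch} of a level-$i$ interval $B$ is $\Sigma(B):=\sum_{j:x_j\in B}\phi_i(x_j)$.
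  If $B$ has children $C_1,\dotsc,C_s$ containing $n_1,\dotsc,n_s$ entries, then
  \begin{equation}
    \label{eq:sketch}
    \Sigma(B)=\Bigl((n_1,\dotsc,n_s),\ \sum_{c=1}^s\rho_c\otimes\Sigma(C_c)\Bigr).
  \end{equation}

  \emph{Heads.}
  One hard head has constant priority and values $\phi_L$, so it outputs $\Sigma([M])/n$.
  There is one more hard head for each $(i,\tau)\in[L]\times[t]$.
  Consider a token $\omega$ with level-$(i-1)$ interval $C$ and level-$i$ interval $B$.
  Its priority in head $(i,\tau)$ is the index of $B$ if $\tau\in S_C$, and is $0$ otherwise.
  Its value vector consists of this priority followed by $\mathbf e_{c_i(\omega)}\otimes\phi_{i-1}(\omega)$.
  Every head has dimension at most $2s(m+Ls)\ell^L$.
  By \Cref{lem:hard}, it remains to determine $x_{(k)}$ from the outputs.

  \emph{Decoding.}
  We descend from level $L$, maintaining the level-$i$ interval $B$ that contains $x_{(k)}$, the number of entries above $B$, and $\Sigma(B)$.
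  All three are known for $i=L$.
  For $i\geq1$, the counts in~\eqref{eq:sketch} tell us which child contains $x_{(k)}$ and how many entries lie above that child.
  We show how to recover the sketches of all the children.

  An empty child has sketch zero.
  Call a non-empty child $C_c$ \emph{visible} if, for some $\tau\in S_{C_c}$, the first output coordinate of head $(i,\tau)$ equals the index of $B$.
  That head averages over exactly the entries in the children $C_{c'}$ with $\tau\in S_{C_{c'}}$.
  We know the number of these entries from~\eqref{eq:sketch}.
  Multiplying the $c$-th slot of the output by this number gives $\Sigma(C_c)$.

  Suppose a non-empty child $C_c$ is not visible.
  For each $\tau\in S_{C_c}$, the highest priority in head $(i,\tau)$ then exceeds the index of $B$.
  So $\tau\in S_{C'}$ for some level-$(i-1)$ interval $C'$ that lies above $B$ and contains an entry.
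  There are at most $k-1$ such intervals, since $x_{(k)}\in B$.
  By \Cref{lem:disjunct}, fewer than $\ell$ non-empty children fail to be visible.
  Subtract the known terms from the second component of~\eqref{eq:sketch}.
  The vectors $\rho_c$ in the remaining terms are linearly independent, so the remaining sketches are determined.

  At level $0$, the sketch is the histogram of the entries in $B$.
  Together with the number of entries above $B$, it determines $x_{(k)}$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of \Cref{thm:ub}(a) and (b)]
  A layer for a larger token set also works for a smaller one, so we may use \Cref{lem:tree} whenever $ms^L\geq M$.
  For (b), take $s=2$, $m=\ell=1$, and $L=\lceil\log_2M\rceil$.

  For (a), take $\ell=k$, $L=2+\lceil3/\epsilon\rceil$, $s=\lceil\Gamma^{1/(L-2)}\rceil$, and $m=\lceil M/s^L\rceil$.
  Allowing constants to depend on $\epsilon$, we have $H=O(k\log s)=O(k\log\Gamma)$ and $ms^L\leq M^{O(1)}$.
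  This gives the bounds on $H$ and $p$.
  Using $H=O(ks)$, $s^{L-2}\geq\Gamma$, and $s^3\leq8M^\epsilon\leq8M/\Gamma$, we get
  \begin{equation*}
    d=O\bigl(k^{L+1}s^2(M/s^L+s)\bigr)=O(k^{L+1}M/\Gamma).
  \end{equation*}
  Since $k\geq2$, the constant can be absorbed into the exponent of $k$.
\end{proof}

\section{Proofs of \Cref{thm:exact_lb,thm:exact_ub}}
\label{sec:exact}

\subsection{Clearing denominators}

We begin with \Cref{thm:exact_lb}.
Say that a function of a list has \emph{degree at most $T$} if it is a sum of functions that each depend on at most $T$ entries.
Each $A_h$ and $Z_h$ has degree at most one.
So $Q:=\prod_hZ_h$ and the coordinates of $Q\Phi$ have degree at most $H$.
As in~\citep{hsuxu}, it follows that the functions
\begin{equation*}
  P_y:=Q^D\cdot\bigl(f_{y+1}(\Phi)-f_y(\Phi)\bigr),\qquad y\in[M-1],
\end{equation*}
have degree at most $T=DH$.

Fix $k-T-1$ entries to $M$, and regard each $P_y$ as a function of the remaining $n':=n-k+T+1\geq n/2$ entries.
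From now on, $x$ denotes this shorter list, so the correct answer is $x_{(T+1)}$.
Since $Q>0$,
\begin{equation}
  \label{eq:signs}
  P_y(x)<0\ \text{ if }x_{(T+1)}=y,
  \qquad
  P_y(x)>0\ \text{ if }x_{(T+1)}=y+1 .
\end{equation}
Let $R\geq1$ be the dimension of the span of $P_1,\dotsc,P_{M-1}$.
Since $P_y$ depends linearly on the polynomial $f_{y+1}-f_y$, we have $R\leq\binom{d+D}{D}$.
If $n'<2T^2$, then $n<4T^2$ and the theorem is trivial, so assume $n'\geq2T^2$.
Define
\begin{equation*}
  \calX_y:=\{x\in[M]^{n'}:x_{(T+1)}\leq y\},
  \qquad
  \|P\|_y:=\max_{x\in\calX_y}|P(x)| .
\end{equation*}

\subsection{Total growth and stepwise growth}

The next two lemmas pull in opposite directions.
The first limits how much any function of degree $T$ can grow between $\calX_1$ and $\calX_M$.
The second shows that some such function grows at every step.

\begin{lemma}
  \label{lem:total}
  For each $x\in[M]^{n'}$, there are at most $(2n+1)^T$ points $x^1,x^2,\dotsc\in\calX_1$ (repetitions allowed) and signs $\varepsilon_i$ such that $P(x)=\sum_i\varepsilon_iP(x^i)$ for every $P$ of degree at most $T$.
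\end{lemma}

\begin{proof}
  Let $x^S$ agree with $x$ on the positions in $S$ and equal $1$ elsewhere.
  By inclusion--exclusion,
  \begin{equation*}
    P(x)=\sum_{S\subseteq[n']}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(x^{S'}).
  \end{equation*}
  If $|S|>T$, the inner sum vanishes, because each summand of $P$ ignores some position in $S$.
  At most $\sum_{i\leq T}\binom{n'}{i}2^i\leq(2n+1)^T$ terms remain.
  Each has $|S'|\leq T$, so $x^{S'}\in\calX_1$.
\end{proof}

\begin{lemma}
  \label{lem:step}
  For every $y\in[M-1]$, we have $\|P_y\|_{y+1}\geq\Lambda\|P_y\|_y$, where $\Lambda:=n/(16T^3)$.
\end{lemma}

\begin{proof}
  Choose $x\in\calX_y$ with $|P_y(x)|=\|P_y\|_y$, which is positive by~\eqref{eq:signs}.
  Let $w:=y$ if $P_y(x)>0$, and $w:=y+1$ otherwise.
  Let $q(m)$ be the expected value of $P_y$ after a uniformly random set of $m$ positions of $x$ is overwritten by $w$.
  The value of $P_y$ is a multilinear polynomial of degree at most $T$ in the indicator vector of this set.
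  By symmetrization~\citep{minsky}, $q$ agrees on $\{0,\dotsc,n'\}$ with a univariate polynomial of degree at most $T$.

  All the overwritten lists lie in $\calX_{y+1}$, so $|q(m)|\leq B:=\|P_y\|_{y+1}$ at these integers.
  When $m=T+1$, at least $T+1$ entries equal $w$ and at most $T$ exceed it, so the answer is $w$.
  By~\eqref{eq:signs}, $q(0)$ and $q(T+1)$ have opposite signs.
  Hence
  \begin{equation*}
    c:=\max_{[0,n']}|q'|\geq\frac{\|P_y\|_y}{T+1}\geq\frac{\|P_y\|_y}{2T}.
  \end{equation*}
  Markov's inequality for polynomials states that $c\leq(2T^2/n')\max_{[0,n']}|q|$.
  Every point of $[0,n']$ is within $1/2$ of an integer, so
  \begin{equation*}
    c\leq\frac{2T^2}{n'}\Bigl(B+\frac c2\Bigr)\leq\frac{2T^2B}{n'}+\frac c2 .
  \end{equation*}
  Thus $B\geq cn'/(4T^2)\geq\Lambda\|P_y\|_y$.
\end{proof}

\subsection{Finishing the lower bound}

We measure volume by the determinant used in optimal experimental design~\citep{kiefer}.

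\begin{proof}[Proof of \Cref{thm:exact_lb}]
  Let the coordinates of $\psi\colon[M]^{n'}\to\R^R$ form a basis for the span of the $P_y$.
  For a distribution $\mu$ on lists, let $\Sigma_\mu:=\mathbb E_{x\sim\mu}[\psi(x)\psi(x)^\T]$.
  Let $V_y$ be the maximum of $\det\Sigma_\mu$ over distributions on $\calX_y$.
  The vectors $\psi(x)$ span $\R^R$, so $V_M>0$.

  Put $K:=(2n+1)^T$.
  By \Cref{lem:total} and the Cauchy--Schwarz inequality, $\psi(x)\psi(x)^\T\preceq K^2\Sigma_\nu$, where $\nu$ picks a uniformly random term of the sequence $x^1,x^2,\dotsc\in\calX_1$.
  Averaging over $x$ and taking determinants gives
  \begin{equation}
    \label{eq:volume}
    V_M\leq K^{2R}V_1 .
  \end{equation}
  In particular, every $V_y$ is positive.

  Now let $\Sigma$ attain $V_y$, and write $P_y=\langle\theta,\psi\rangle$, so that $0<\theta^\T\Sigma\theta\leq\|P_y\|_y^2$.
  By \Cref{lem:step}, some $u=\psi(x)$ with $x\in\calX_{y+1}$ has $\langle\theta,u\rangle^2\geq\Lambda^2\theta^\T\Sigma\theta$.
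  The Cauchy--Schwarz inequality then gives $u^\T\Sigma^{-1}u\geq\Lambda^2$.
  Mixing in the point $x$ with probability $1/(R+1)$ yields
  \begin{equation*}
    V_{y+1}\geq\det\left(\frac{R\Sigma+uu^\T}{R+1}\right)
    =\left(\frac R{R+1}\right)^R\left(1+\frac{u^\T\Sigma^{-1}u}{R}\right)V_y
    \geq\frac{\Lambda^2}{eR}V_y .
  \end{equation*}
  If $R>\Lambda^2/e^2$, we are done, because $16e<44$.
  Otherwise $V_M\geq e^{M-1}V_1$, and~\eqref{eq:volume} gives $M-1\leq2RT\ln(2n+1)$.
\end{proof}

\subsection{Order statistics from elementary symmetric polynomials}

We turn to \Cref{thm:exact_ub}, so $x$ again has length $n$.
Let $u_j:=(4n^2)^{x_j}$, and let $e_i:=\sum_{|S|=i}\prod_{j\in S}u_j$, with $e_0=1$.

\begin{lemma}
  \label{lem:ratio}
  For $i\in[n]$ and $y\in[M-1]$, the quantity $e_i-2n(4n^2)^ye_{i-1}$ is positive if $x_{(i)}>y$, and negative otherwise.
\end{lemma}

\begin{proof}
  It suffices to show that $u_{(i)}/n\leq e_i/e_{i-1}\leq nu_{(i)}$.
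  Every set of $i-1$ positions omits a position $j$ with $u_j\geq u_{(i)}$, so $ie_i\geq u_{(i)}e_{i-1}$.
  Every set of $i$ positions contains a position $j$ with $u_j\leq u_{(i)}$.
  Removing one such position produces each set of size $i-1$ at most $n$ times, so $e_i\leq nu_{(i)}e_{i-1}$.
\end{proof}

Define
\begin{equation*}
  \lambda_a:=\frac{(-1)^{a-1}}{a}\sum_{j=1}^nu_j^a,
  \qquad
  B_{i,m}:=\sum_{\substack{a_1,\dotsc,a_m\geq1\\a_1+\dotsb+a_m=i}}\lambda_{a_1}\dotsm\lambda_{a_m},
  \qquad B_{0,0}:=1 .
\end{equation*}
The identity $\prod_j(1+tu_j)=\exp(\sum_a\lambda_at^a)$ of formal power series gives $e_i=\sum_mB_{i,m}/m!$.
Let $r:=\lceil k/D\rceil$ and
\begin{equation*}
  \calJ:=\{(0,0)\}\cup\{(j,m):1\leq m\leq j\leq r-1\},
\end{equation*}
so $|\calJ|=1+\binom r2=H$.
We call the $kH$ functions $\lambda_aB_{j,m}$, for $a\in[k]$ and $(j,m)\in\calJ$, the \emph{features}.

\begin{lemma}
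  \label{lem:parse}
  Each of $e_0,\dotsc,e_k$ is a polynomial of degree at most $D$ in the features.
\end{lemma}

\begin{proof}
  Consider a sequence of positive integers with sum $i\in[k]$.
  Read it from the left, ending a piece as soon as the sum of that piece is at least $r$, or when the sequence ends.
  There are at most $\lceil i/r\rceil\leq D$ pieces.
  A piece has \emph{type} $(a,j,m)$ if its last term is $a$ and its other $m$ terms sum to $j$; necessarily $(j,m)\in\calJ$.
  Replacing those $m$ terms by any $m$ positive integers with sum $j$ changes neither the cuts nor the types.
  So the sum of $\lambda_{a_1}\lambda_{a_2}\dotsm$ over all sequences with a given list of types is the product of the corresponding features $\lambda_aB_{j,m}$.
  The list of types determines the length and the sum of the sequence, so $e_i$ is a linear combination of such products.
\end{proof}

\subsection{Finishing the upper bound}

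\begin{lemma}
  \label{lem:realize}
  An $H$-head layer of dimension $kH$ can approximate the vector of features arbitrarily well on $[M]^n$.
\end{lemma}

\begin{proof}
  Let $\lambda(t):=\sum_{a=1}^k\lambda_at^{a-1}$ and $Z(\xi,t):=1-\xi\lambda(t)$.
  Then $Z(\xi,t)$ is the denominator of a head with weights
  \begin{equation*}
    \alpha(\omega)=\frac1n-\xi\sum_{a=1}^k\frac{(-1)^{a-1}}{a}(4n^2)^{a\omega}t^{a-1},
  \end{equation*}
  and these weights are positive when $\xi$ and $t$ are small.
  We use one head with $\xi=0$, whose denominator is $1$.
  For a small $\eta>0$, we also use one head for each of the $\binom r2$ points
  \begin{equation*}
    (\xi,t)=\eta\cdot(b+1,b'),\qquad b,b'\in\mathbb Z_{\geq0},\quad b+b'\leq r-2 .
  \end{equation*}
  At these points, as $\eta\to0$ with $M$, $n$, and $k$ fixed,
  \begin{equation*}
    \frac1\xi\left(\frac1{Z(\xi,t)}-1\right)
    =\sum_{m\geq1}\xi^{m-1}\lambda(t)^m
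    =\sum_{1\leq m\leq j\leq r-1}B_{j,m}\,\xi^{m-1}t^{j-m}+O(\eta^{r-1}).
  \end{equation*}
  The last sum is a polynomial of total degree at most $r-2$ in $(b+1,b')$, with coefficients $\eta^{j-1}B_{j,m}$.
  Such a polynomial is determined by its values on our triangular grid, and its coefficients are fixed linear combinations of those values.
  Dividing by $\eta^{j-1}$, we obtain numbers $c_{j,m,h}$, depending on $\eta$ but not on $x$, such that
  \begin{equation*}
    \sum_{h=1}^H\frac{c_{j,m,h}}{Z_h(x)}=B_{j,m}+O(\eta)\qquad\text{for all }(j,m)\in\calJ .
  \end{equation*}
  (For $(j,m)=(0,0)$, use the head with denominator $1$.)
  Set coordinate $(a,j,m)$ of $v_h(\omega)$ to
  \begin{equation*}
    c_{j,m,h}\cdot\frac{(-1)^{a-1}(4n^2)^{a\omega}}{a\,\alpha_h(\omega)} .
  \end{equation*}
  This coordinate of $A_h$ is $c_{j,m,h}\lambda_a$, so this coordinate of $\Phi$ is $\lambda_aB_{j,m}+O(\eta)$.
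\end{proof}

\begin{proof}[Proof of \Cref{thm:exact_ub}]
  Fix $i\in[k]$.
  By \Cref{lem:parse}, we can choose $f_{y+1}-f_y$ to be a polynomial of degree at most $D$ that equals $e_i-2n(4n^2)^ye_{i-1}$ on the exact features.
  By \Cref{lem:ratio}, it has the required sign on every input.
  These are finitely many strict inequalities, so they persist for a good enough approximation from \Cref{lem:realize}.
  If $D=1$, then $(e_{k-1},e_k)$ is an affine function of the features.
  Applying its linear part to the value vectors reduces the dimension to two.
\end{proof}

For $k=3$ and $D=1$, one head can be saved, which again matches \Cref{thm:exact_lb}.
Let $w_a:=\sum_ju_j^a$.
Since $1/(1-tw_1+t^2w_2)=1+te_1+2t^2e_2+O(t^3)$, linear combinations of the reciprocal denominators at $t=0,\eta,2\eta$ approximate $1$, $e_1$, and $e_2$.
Choosing numerators as above, three heads therefore approximate $2e_2=w_1e_1-w_2$ and $3e_3=w_1e_2-w_2e_1+w_3$.

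\section{Discussion}

The second largest entry shows how much a head count can depend on precision.
With exact arithmetic, two heads and a linear classifier find it in dimension two.
At limited precision, it takes $\Theta(\log M)$ heads, whatever the post-processing.
Positional embeddings remove neither lower bound on long lists (see \Cref{sec:positions}).

Two gaps remain.
For $k\geq3$ and an output of $(k\log M)^{O(1)}$ bits, we only locate the number of heads between $\Omega(k\log M)$ and $O(k^2\log^2M)$.
For exact arithmetic, linear classifiers, and $k\geq4$, we only locate the number of heads needed for constant dimension between $k$ and $1+\binom k2$.
\Cref{thm:exact_lb} uses the heads only through the degree $DH$, and degree $k$ is enough when $H=1$.
So a better lower bound would have to use more about attention than its degree.

\appendix
\crefalias{section}{appendix}

\section{Order statistics with one head}
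\label{sec:one_head}

\begin{proposition}
  There is a single head of dimension $O(\min\{M,n^2\log^3M\})$ from which every order statistic is computed by a degree-$1$ classifier.
\end{proposition}

\begin{proof}
  Use uniform weights.
  Suppose we have vectors with $|\langle\theta_y,v(\omega)\rangle-\mathbf 1\{\omega>y\}|\leq1/(3n)$ for all $y$ and $\omega$.
  Then $n\langle\theta_y,\Phi(x)\rangle-k+1/2$ is positive if $x_{(k)}>y$ and negative otherwise, as required.

  One-hot value vectors achieve this in dimension $M$.
  For the other bound, index the coordinates by dyadic intervals.
  Let $v(\omega)$ indicate the intervals that contain $\omega$, and let $\theta_y$ indicate a partition of $\{y+1,\dotsc,M\}$ into $O(\log M)$ intervals.
  The inner products are exact, and all vectors have squared norm $O(\log M)$.
  By the Johnson--Lindenstrauss lemma, $2M$ vectors can be mapped to dimension $O(\epsilon^{-2}\log M)$ so that each inner product changes by at most $\epsilon$ times the product of the norms.
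  Take $\epsilon$ to be a small multiple of $1/(n\log M)$.
\end{proof}

\section{Positional embeddings}
\label{sec:positions}

\begin{proposition}
  Suppose weights and value vectors may depend on the position as well as the token.
  Then \Cref{thm:exact_lb} still holds, and \Cref{thm:lb} holds whenever $n\geq M+H+k$.
\end{proposition}

\begin{proof}
  The proof of \Cref{thm:exact_lb} uses only that $A_h$ and $Z_h$ have degree at most one and that $Z_h>0$.

  For \Cref{thm:lb}, choose for each head a position where token $1$ has its largest weight.
  Call this weight $\alpha_h(1)$, and keep token $1$ at that position in all inputs.
  Among the other positions, give each token $\omega\geq2$ a private one, and let $\alpha_h(\omega)$ be its weight there.
  At least $k$ positions are left over.
  Lay out the lists from \Cref{lem:collision,lem:cover} by writing each token $\omega\geq2$ in its private position, the extra copies of $t_1$ in leftover positions, and $1$ everywhere else.

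  In \Cref{lem:collision}, rescale so that the maximum of $\alpha_h$ over $G\cup\{1\}$ is one; the denominators are still at least one.
  Let $\sigma(U)$ be the change in all numerators and denominators when the tokens of $U$ replace the $1$'s in their private positions.
  This is additive over disjoint sets, and its coordinates lie in $[-2g,2g]$.
  Inequality~\eqref{eq:g} allows for twice as many intervals per coordinate, and the rest of the proof is unchanged.
\end{proof}

\end{document}
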